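# ON THE BEST POSSIBLE WEIGHTS FOR INTERIOR-POINT SEARCH DIRECTIONS: A TIGHT LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interior-point methods move along weighted sums of scaled projections. For each \(n=8,12,16,\dots\) we give one explicit linear program in \(n\) variables, and a starting point on its central path, from which no weights and step sizes reduce the gap by a factor \(\varepsilon\) in fewer than \(\min\{n/4,\ 0.1\sqrt n\ln(1/\varepsilon)\}\) rounds of projections. The weights may be chosen with full knowledge of the problem, and a round may contain any number of projections. The bound holds, in exact arithmetic, for every method that builds its vectors from scaled projections, leverage scores, and componentwise operations that preserve ties. Its order is best possible for this class. The same bound applies to regaining feasibility after one constraint is added. Without leverage scores, order \(\sqrt n\) rounds are needed even to approximate a shortest path to a factor below two. Methods that use random vectors or break ties are not covered.

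**Abbreviated title:** Best Possible Weights for Interior-Point Directions

**Keywords:** Linear programming, interior-point method, search directions, lower bound, phase I–phase II.

## 1. INTRODUCTION

We study the pair of linear programs

\[
(P)\quad \min\ c^Tx,\quad Ax=b,\quad x\ge0;
\qquad\qquad
(D)\quad \max\ b^Ty,\quad A^Ty+s=c,\quad s\ge0,
\]

where \(x,s\in\mathbb R^n\).

Todd [18] observed that the combined phase I–phase II methods of Anstreicher [3] and of de Ghellinck and Vial [5], the "big M" method, and his own variant all move along weighted sums of the same three projected vectors. He expected efficiency to depend heavily on the weights. Gonzaga [7] and Mitchell and Todd [13] give a similar description of feasible methods, with two vectors. Karmarkar's weights [10] come with a bound of order \(n\) iterations per digit of accuracy, and path-following weights with a bound of order \(\sqrt n\). Could some other choice, however hard to compute, do better?

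We show that in the worst case it cannot, until the number of iterations is of order \(n\). We work with a class much larger than the one just described. In one *round*, a method may compute any number of scaled projections of vectors it already has, and the diagonals of the projection matrices. It may then combine all its vectors, old and new, by any componentwise formulas. These formulas may depend on the whole problem, including its solution. On our problem, the smallest relative gap attainable from the vector of ones in \(T\le n/4\) rounds is exactly

\[
\prod_{j=0}^{T-1}\frac{\sqrt{n/4-j}-1}{\sqrt{n/4-j}+1}.
\]

For \(T<n/4\) this is at least \(\exp(-10T/\sqrt n)\).

Earlier lower bounds are mainly of two kinds. Those of the first kind restrict how the step is selected. Powell [17] showed that Karmarkar's algorithm can take order \(n\) iterations. Bertsimas and Luo [4] showed that the square-root bound is tight for certain potential reduction methods, and Nesterov and Todd [15] showed this for primal-dual methods whose steps are short in the local norm. Closest to our aim is the work of Todd and Ye [19], who proved that a broad family of long-step primal-dual methods can need order \(n^{1/3}\) iterations to reduce the gap by a constant factor.

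Bounds of the second kind make the central path turn many times and require the iterates to stay near it; see Deza, Nematollahi and Terlaky [6] and Allamigeon et al. [1,2]. Counting segments in a wide neighborhood cannot give our result. Indeed, the segment joining the central points with parameters \(\mu\) and \(\mu/2\) satisfies \(x_is_i\ge\mu/2\ge x^Ts/(2n)\). Thus a long step always exists in the wide neighborhood, and what has to be shown is that the available directions do not supply it.

Our proof adapts the idea behind the tridiagonal worst-case function for gradient methods [14, section 2.1], where each iteration reaches only one more link of a chain. The difficulty is that a projection solves a global linear system, with a scaling chosen by the method. We construct a chain along which even these solutions advance one link at a time, while each link improves the gap by a factor of only about \(1-4/\sqrt n\). The subspaces that record progress are related to those used for dimension reduction by Grohe et al. [8] and by Permenter and Parrilo [16].

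The restriction we need is that components which agree in every vector computed so far are treated alike. The usual deterministic interior-point methods have this property in exact arithmetic. Pivoting and methods that sample components, such as the recent algorithm of Jiang, Kyng and Zöcklein [9], do not, and we prove nothing about them.

Section 2 defines the class and shows that it contains the familiar methods. Section 3 gives the problem and the main results. These rest on two subproblems, finding the scaled projections and optimizing over the vectors they generate, which are solved in sections 4 and 5. Section 6 treats shortest paths and ends with a discussion of the restriction on ties.

## 2. THE ALGORITHMS

Let \(e\) be the vector of ones, \(e_i\) the \(i\)th unit vector, and \(N\) the null space of \(A\). For \(d>0\), let \(D=\operatorname{diag}(d)\), let \(P_d\) be the orthogonal projection onto the null space of \(AD\), and let \(\ell_d\in\mathbb R^n\) be the diagonal of \(P_d\). The components of \(e-\ell_d\) are the *leverage scores* of the columns of \(AD\). We write \(P\) for \(P_e\).

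A *pattern space* is the set of all vectors that are constant on each class of some partition of \(\{1,\dots,n\}\). If a pattern space contains \(v^1,\dots,v^r\), it contains the vector with components

\[
\varphi(v^1_i,\dots,v^r_i),\qquad i=1,\dots,n, \tag{2.1}
\]

for every function \(\varphi\). This covers linear combinations, products, reciprocals, thresholds, and derivatives of a separable barrier. Every set of vectors lies in a smallest pattern space, in which \(i\) and \(j\) share a class exactly when all the vectors agree at \(i\) and \(j\).

For a pattern space \(V\), let \(V^+\) be the smallest pattern space containing

\[
V\quad\text{and all}\quad P_dv,\ \ \ell_d\qquad(v,d\in V,\ d>0). \tag{2.2}
\]

We start from a pattern space \(V^0\) containing \(c\), the initial iterates, and some solution of \(Ax=b\), not necessarily nonnegative. Set

\[
V^{T+1}:=(V^T)^+.
\]

The members of \(V^T\) are the vectors *reachable in \(T\) rounds*. We say that leverage scores are *not used* if \(\ell_d\) is omitted from (2.2).

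This definition places no condition on how scalars are chosen. Weights, step sizes, centering parameters and bounds on the optimal value may be random, or optimized over the entire run. No neighborhood, potential function or monotonicity is assumed.

Two lemmas show that the usual directions are reachable in one round.

**Lemma 2.1.** Let \(V\) be a pattern space and let \(d\in V\), \(d>0\). If

\[
\Delta x\in N+V,\qquad \Delta s\in N^\perp+V,\qquad D^{-1}\Delta x+D\Delta s\in V,
\]

then \(\Delta x,\Delta s\in V^+\).

**Proof:** Subtracting members of \(V\), we may suppose that \(\Delta x\in N\) and \(\Delta s\in N^\perp\). Then \(D^{-1}\Delta x\) is in the null space of \(AD\) and \(D\Delta s\) is in its row space. If \(v\in V\) is their sum, we get \(\Delta x=DP_dv\) and \(\Delta s=D^{-1}(v-P_dv)\). ∎

For positive \(x,s\in V\), the choices \(d_i=x_i\), \(d_i=1/s_i\) and \(d_i=\sqrt{x_i/s_i}\) give the primal, dual and primal-dual Newton directions, with any targets in \(V\). The iterates need not be feasible, since \(b-Ax\in AV\) and \(c-A^Ty-s\in N^\perp+V\). The homogeneous self-dual method [21] is covered in the same way. Each successive corrector, as in Mehrotra's method [12], counts as one more round.

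The next lemma allows artificial variables and additional constraints.

**Lemma 2.2.** Let \(V\) and \(d\) be as above, and let \(\hat P\) be the orthogonal projection onto the null space of

\[
\hat A=\begin{pmatrix}AD&C\\ G&H\end{pmatrix},
\]

where the \(r\) columns of \(C\) lie in \(AV\), the rows of \(G\) lie in \(V\), and \(H\) is arbitrary. Then \(\hat P\) maps \(V\times\mathbb R^r\) into \(V^+\times\mathbb R^r\), and its first \(n\) diagonal entries form a vector of \(V^+\).

**Proof:** The subspace \(E:=V+P_dV\subseteq V^+\) is invariant under \(P_d\), and hence so is \(E^\perp\). Write \(g\in E^\perp\) as \(g'+g''\), with \(g'=P_dg\) and \(g''=DA^Ty\). Both parts are orthogonal to \(V\). Since \(AV=ADV\), it follows that

\[
\hat A(g',0)=0\qquad\text{and}\qquad \hat A^T(y,0)=(g'',0).
\]

Thus \(\hat P(g,0)=(P_dg,0)\). So \(\hat P\) leaves \(E^\perp\times\{0\}\) invariant, and by symmetry also \(E\times\mathbb R^r\).

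The leading \(n\times n\) block of \(\hat P\) differs from \(P_d\) by a symmetric matrix that vanishes on \(E^\perp\). Such a matrix is a linear combination of matrices \(vv^T\) with \(v\in E\), so its diagonal lies in \(V^+\). ∎

Anstreicher's formulation appends the columns \(-b\) and \(b-Ae\), and the projective step appends a row of ones. By lemma 2.2, the \(x\)-parts of all three projected vectors in [18] lie in \(V^+\). The two-constraint relaxation and the direction-finding subproblem of that paper only supply scalars. Hence the \(T\)th iterate of any of these methods lies in \(V^T\), whatever the weights and step sizes.

Finally, (2.2) allows barrier weights to be updated from exactly computed leverage scores, at one round per update. Such reweighting is the mechanism by which Lee and Sidford [11] replace \(\sqrt n\) with the square root of the rank of \(A\), up to logarithmic factors. Their random estimation of the scores is outside our class.

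## 3. CONVERGENCE RESULTS

Let \(n=4k\) with \(k\ge2\), and divide the components into \(k\) consecutive blocks of four. For \(1\le t\le k\), define orthonormal vectors that vanish outside block \(t\) and on it equal

\[
f_t=\tfrac12(1,1,1,1),\qquad w_t=\tfrac12(1,1,-1,-1),
\]
\[
p_t=\tfrac1{\sqrt2}(1,-1,0,0),\qquad q_t=\tfrac1{\sqrt2}(0,0,1,-1).
\]

Let \(h_t:=(f_{t+1}+\dots+f_k)/\sqrt{k-t}\) for \(0\le t<k\), and let \(h_k:=0\). With

\[
\alpha_t:=(k-t+1)^{-1/2},\qquad \beta_t:=(1-\alpha_t^2)^{1/2},
\]

we have \(h_{t-1}=\alpha_tf_t+\beta_th_t\). Put

\[
u_0:=h_0=e/\sqrt n,\qquad u_t:=\beta_tf_t-\alpha_th_t\quad(1\le t<k). \tag{3.1}
\]

The pair \(h_{t-1},u_t\) is an orthonormal basis of the plane spanned by \(f_t,h_t\). By induction, \(u_0,\dots,u_t\) is an orthonormal basis of the span of \(f_1,\dots,f_t,h_t\). In particular, \(u_0,\dots,u_{k-1}\) is an orthonormal basis, the classical Helmert basis, of the span of all the \(f_t\).

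Let \(\delta_t:=-u_{t-1}^Tf_t\), so that \(|\delta_t|\le1\). We take \(A\) to have the \(2k\) rows

\[
u_{t-1}-w_t,\qquad \sqrt{1-\delta_t}\,p_t-\sqrt{1+\delta_t}\,q_t\qquad(1\le t\le k). \tag{3.2}
\]

Its null space \(N\) is spanned by

\[
u_{t-1}+w_t,\qquad \sqrt{1+\delta_t}\,p_t+\sqrt{1-\delta_t}\,q_t\qquad(1\le t\le k), \tag{3.3}
\]

because these \(4k\) vectors are mutually orthogonal, each of length \(\sqrt2\). The first family of rows forms the chain. The second serves only to make all leverage scores equal.

Our problem is

\[
(P_k)\qquad \min\ e^Tx,\quad Ax=Ae,\quad x\ge0.
\]

The point \(x=s=e\), \(y=0\) lies on its central path, and we take \(V^0=\operatorname{span}\{e\}\). Call \(s\) a *dual slack* if \(s\in e+N^\perp\) and \(s\ge0\), and define

\[
\gamma(v):=2e^Tv/n-1.
\]

A feasible \(x\) has objective value \(\frac n2(1+\gamma(x))\), and a dual slack \(s\) gives the lower bound \(\frac n2(1-\gamma(s))\). Therefore

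\[
x^Ts=\tfrac n2\,(\gamma(x)+\gamma(s)). \tag{3.4}
\]

The optimal value will turn out to be \(n/2\), so on either side \(\gamma\) is the error relative to that of the starting point. Set

\[
\varepsilon_T:=\prod_{t=1}^T\frac{1-\alpha_t}{1+\alpha_t}\qquad(0\le T\le k),
\]

so that \(\varepsilon_0=1\) and \(\varepsilon_k=0\), and set

\[
T^*(\varepsilon):=\min\Big\{\frac n4,\ \frac{\sqrt n}{10}\ln\frac1\varepsilon\Big\}\qquad(0<\varepsilon<1).
\]

**Theorem 3.1.** Consider \((P_k)\) with \(V^0=\operatorname{span}\{e\}\), and allow leverage scores.

a) The optimal value is \(n/2\). For \(0\le T\le k\), the minimum of \(\gamma\) over the feasible points in \(V^T\) is exactly \(\varepsilon_T\), and so is its minimum over the dual slacks in \(V^T\).

b) For \(T<k\), \(\varepsilon_T\ge\exp(-10T/\sqrt n)\). Hence at least \(T^*(\varepsilon)\) rounds are needed to reduce the primal error, the dual error or the duality gap by the factor \(\varepsilon\), and \(n/4\) rounds are needed to reach an optimal solution.

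c) Let \(T<k\) and let \(x\in V^T\) be arbitrary. If \(r_1\) is its Euclidean distance from \(e+N\) and \(r_2:=\max_i\max\{0,-x_i\}\), then

\[
\gamma(x)+2r_1+r_2\ge\varepsilon_{T+1}.
\]

(Part (c) shows that accepting a nearly feasible answer does not avoid the bound.)

**Proof:** Let \(W_T\) be the space of vectors that are constant on the union of blocks \(T+1,\dots,k\). Let \(U_T\) be the span of \(h_T\) and of \(f_t,w_t\) for \(t\le T\). Lemma 4.2 shows that

\[
U_T\subseteq V^T\subseteq W_T.
\]

By lemma 5.1, every feasible \(x\in W_T\) has \(\gamma(x)\ge\varepsilon_T\) when \(T<k\). By lemma 5.2, some feasible \(x\in U_T\) has \(\gamma(x)=\varepsilon_T\) when \(T\le k\).

Now apply the permutation \((v_1,v_2,v_3,v_4)\mapsto(v_3,v_4,v_2,v_1)\) within each block. It fixes \(f_t\) and sends \(w_t,p_t,q_t\) to \(-w_t,-q_t,p_t\), so it carries (3.3) to (3.2). It therefore maps the feasible points onto the dual slacks, and it preserves \(\gamma\), \(U_T\) and \(W_T\). Both lemmas thus hold for dual slacks too. For \(T=k\) we obtain a pair with \(\gamma(x)=\gamma(s)=0\), which is optimal by (3.4). This proves (a).

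For \(t<k\) we have \(\alpha_t\le1/\sqrt2\), and convexity gives

\[
\ln\frac{1+\alpha_t}{1-\alpha_t}\le\sqrt2\,\ln(3+2\sqrt2)\,\alpha_t\le2.5\,\alpha_t .
\]

Also \(\sum_{t\le T}\alpha_t\le2(\sqrt k-\sqrt{k-T})\le2T/\sqrt k\). Thus \(\ln(1/\varepsilon_T)\le5T/\sqrt k=10T/\sqrt n\), and (b) follows.

For (c), let \(x':=e+P(x-e)\in V^{T+1}\) and \(r:=r_1+r_2\). Since \(\|x'-x\|=r_1\), the point \((x'+re)/(1+r)\) is feasible. As \(\gamma\) is affine and \(\gamma(e)=1\), part (a) gives

\[
\gamma(x')+r\ge(1+r)\,\varepsilon_{T+1}\ge\varepsilon_{T+1}.
\]

Finally, \(\gamma(x')\le\gamma(x)+2r_1/\sqrt n\le\gamma(x)+r_1\). ∎

The order of the bound cannot be improved. Any problem with a known central point can be scaled so that this point is \(x=s=e\), and we may then take \(b=Ae\) and \(c=e\).

**Theorem 3.2.** Let \(A\) be any matrix with \(n\) columns and rank \(m\), and let \(b=Ae\), \(c=e\), \(V^0=\operatorname{span}\{e\}\). Even if leverage scores are not used, \(V^T\) contains a feasible \(x\) and a dual slack \(s\) with

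\[
x^Ts\le n\,(1-0.4/\sqrt n)^T,
\]

and it contains an optimal pair if \(T\ge\min\{m,n-m\}\).

**Proof:** We use the standard short-step method [20, chapter 5]. From a central point, full primal-dual Newton steps with centering parameter \(1-0.4/\sqrt n\) remain strictly feasible and multiply the gap by that parameter. By lemma 2.1, each step takes one round.

Suppose that \(P_dv\in V^t\) for all \(v,d\in V^t\) with \(d>0\). Then all the short-step iterates lie in \(V^t\). They are bounded, since \(e^Tx+e^Ts=n+x^Ts\), and any limit point is an optimal pair in \(V^t\).

Otherwise some \(g=P_dv\) lies outside \(V^t\). Then \(Dg\in N\) and \(D^{-1}(v-g)\in N^\perp\) both lie in \(V^{t+1}\) and not in \(V^t\). So the dimensions of \(V^t\cap N\) and \(V^t\cap N^\perp\) both increase, which can happen at most \(\min\{m,n-m\}\) times. ∎

Thus, for \(n=4k\) and \(\varepsilon\le1/2\), the worst-case number of rounds needed to reduce the gap at a central point by the factor \(\varepsilon\), with the best possible choices, is

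\[
\Theta\big(\min\{n,\ \sqrt n\ln(1/\varepsilon)\}\big).
\]

We now turn to the setting of [3,18], in which a positive point satisfies every constraint except one. For \(-1<\eta<1\), let \((P_{k,\eta})\) be \((P_k)\) with the additional constraint

\[
e^Tx=b_0,\qquad b_0:=(1+\eta)n/2,
\]

which cuts off \(e\). By lemma 2.2, the new row and the artificial columns do not enlarge the spaces \(V^T\). The iterates of the combined methods satisfy

\[
Ax=Ae,\qquad e^Tx=b_0+\tau(n-b_0),\qquad x\ge0, \tag{3.5}
\]

where the artificial variable \(\tau\) starts at 1 and is to be driven to 0. A *certificate of infeasibility* is a vector \(s=A^Ty+\lambda e\ge0\) with \((Ae)^Ty+\lambda b_0<0\).

**Theorem 3.3.** Let \(V^T\) be as in theorem 3.1.

a) If \(\eta=0\), then \((P_{k,\eta})\) is feasible, and every solution of (3.5) with \(x\in V^T\), \(T\le k\), has \(\tau\ge\varepsilon_T\).

b) If \(\eta>0\), it has a strictly positive feasible solution, but \(V^T\) contains no feasible solution while \(T<T^*(\eta)\).

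c) If \(\eta<0\), it is infeasible, but \(V^T\) contains no certificate while \(T<T^*(|\eta|)\).

**Proof:** The new constraint says that \(\gamma(x)=\eta\), and (3.5) gives \(\gamma(x)=\eta+\tau(1-\eta)\). If \(x^*\) solves \((P_k)\) and \(\eta\ge0\), then \((1-\eta)x^*+\eta e\) is feasible, and it is positive if \(\eta>0\). Parts (a) and (b), and infeasibility in (c), now follow from theorem 3.1.

A certificate satisfies \((Ae)^Ty=e^Ts-\lambda n\), and hence \(0\le e^Ts<\lambda(1-\eta)n/2\). So \(\lambda>0\), and \(s/\lambda\) is a dual slack of \((P_k)\) with \(\gamma(s/\lambda)<|\eta|\). Theorem 3.1(b) completes the proof. ∎

## 4. SOLVING THE PROJECTION SUBPROBLEMS

We must control \(P_d\) for every scaling a method can produce, however badly conditioned. The next lemma reduces this to a property of \(P\) alone. It holds for any matrix \(A\) and any division of the components into \(k\) nonempty blocks. As before, \(W_T\) is the pattern space of vectors constant on the union of the blocks after the \(T\)th, and \(W_k=\mathbb R^n\).

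**Lemma 4.1.** Suppose \(T<k\) and \(PW_T\subseteq W_{T+1}\). Then \(P_dW_T\subseteq W_{T+1}\) for every positive \(d\in W_T\). If the diagonal of \(P\) is constant, then also \(\ell_d\in W_{T+1}\).

**Proof:** We may assume that \(T+1<k\). Multiplying \(d\) by a positive scalar does not change \(P_d\), so we may also assume that \(d\) equals 1 after block \(T\).

Let \(i\) and \(j\) be components after block \(T+1\), and put \(g:=e_i-e_j\). Then \(g\) is orthogonal to \(W_{T+1}\), so

\[
v^TPg=(Pv)^Tg=0\qquad\text{for all }v\in W_T. \tag{4.1}
\]

Since \(W_T\) contains the unit vectors of the first \(T\) blocks, \(Pg\) vanishes on those blocks, and so does \(g-Pg\). Both vectors are therefore fixed by \(D\). It follows that \(Pg\) is in the null space of \(AD\) and \(g-Pg\) is in its row space. Hence

\[
P_dg=Pg.
\]

For \(v\in W_T\), (4.1) now gives \((P_dv)_i-(P_dv)_j=v^TP_dg=0\). Moreover, by symmetry,

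\[
(P_d)_{ii}-(P_d)_{jj}=(e_i+e_j)^TP_dg=(e_i+e_j)^TPg=P_{ii}-P_{jj}.
\]

Both assertions follow. ∎

**Lemma 4.2.** For \((P_k)\), we have \(U_T\subseteq V^T\subseteq W_T\) for \(0\le T\le k\).

**Proof:** For \(T<k\), the space \(W_T\) is spanned by \(u_0,\dots,u_T\) and by \(w_t,p_t,q_t\) for \(t\le T\). From (3.2) and (3.3),

\[
Pu_{t-1}=Pw_t=\tfrac12(u_{t-1}+w_t), \tag{4.2}
\]

and \(P\) preserves the span of \(p_t,q_t\). Hence \(PW_T\subseteq W_{T+1}\).

Next let \(i\) lie in block \(t\), and write \((w_t)_i=\sigma/2\) with \(\sigma=\pm1\). The \(u\)'s and the \(f\)'s are orthonormal bases of the same space, so \(\sum_j(u_j)_i^2=1/4\). Since \(u_{t-1}\) is constant on block \(t\), we have \((u_{t-1})_i=-\delta_t/2\). Summing over the basis (3.3),

\[
P_{ii}=\frac12\Big(\frac14+\frac14-\frac{\sigma\delta_t}2\Big)+\frac12\cdot\frac{1+\sigma\delta_t}{2}=\frac12 .
\]

Lemma 4.1 therefore gives \((W_T)^+\subseteq W_{T+1}\). Since \(V^0=W_0\), the second inclusion follows by induction.

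For the first, note that \(U_0=V^0\). If \(U_T\subseteq V^T\) with \(T<k\), then \(u_T\in V^T\), and (4.2) gives \(w_{T+1}=2Pu_T-u_T\in V^{T+1}\). Taking absolute values gives \(f_{T+1}\). Finally, \(h_{T+1}\) is a linear combination of \(h_T\) and \(f_{T+1}\). ∎

## 5. SOLVING THE RESTRICTED LINEAR PROGRAMMING PROBLEM

It remains to solve \((P_k)\) with \(x\) restricted to \(W_T\). For any \(x\), write

\[
a_t:=f_t^Tx,\qquad z_t:=h_t^Tx,\qquad \omega_0:=-w_1^Tx,\qquad \omega_t:=w_{t+1}^Tx\quad(1\le t<k).
\]

The equation given by the row \(u_0-w_1\) reads

\[
z_0+\omega_0=\sqrt n, \tag{5.1}
\]

and when it holds, \(\gamma(x)=(z_0-\omega_0)/\sqrt n\). For \(1\le t<k\), the expression for \(h_{t-1}\) and the equation given by the row \(u_t-w_{t+1}\) read

\[
z_{t-1}=\alpha_ta_t+\beta_tz_t,\qquad \omega_t=\beta_ta_t-\alpha_tz_t. \tag{5.2}
\]

Let

\[
\rho_t:=\frac{1+\alpha_t}{\beta_t}=\frac{\beta_t}{1-\alpha_t},\qquad\text{so that}\qquad \rho_t^2=\frac{\varepsilon_{t-1}}{\varepsilon_t}.
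\]

Substitution shows that (5.2) implies

\[
\rho_t(z_t+\omega_t)=z_{t-1}+a_t,\qquad z_t-\omega_t=\rho_t(z_{t-1}-a_t). \tag{5.3}
\]

The two systems are equivalent, since each determines \((z_{t-1},\omega_t)\) uniquely from \((a_t,z_t)\).

**Lemma 5.1.** If \(T<k\) and \(x\in W_T\) is feasible in \((P_k)\), then \(\gamma(x)\ge\varepsilon_T\).

**Proof:** Since \(x\ge0\) and \(f_t\pm w_t\ge0\), we have \(a_t\ge\omega_{t-1}\). Thus (5.3) yields

\[
z_t+\omega_t\ge\rho_t^{-1}(z_{t-1}+\omega_{t-1}),\qquad
z_{t-1}-\omega_{t-1}\ge\rho_t^{-1}(z_t-\omega_t).
\]

Because \(x\) is constant on block \(T+1\), we have \(\omega_T=0\). Chaining the inequalities and using (5.1),

\[
z_0-\omega_0\ \ge\ \sqrt{\varepsilon_T}\,z_T\ \ge\ \varepsilon_T(z_0+\omega_0)=\varepsilon_T\sqrt n .
\]

Dividing by \(\sqrt n\) gives the result. ∎

**Lemma 5.2.** For \(0\le T\le k\), some feasible \(x\in U_T\) has \(\gamma(x)=\varepsilon_T\).

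**Proof:** For \(T=0\) take \(x=e\). Otherwise let \(T':=\min\{T,k-1\}\), and define numbers \(z_t,\omega_t\) for \(0\le t\le T'\) by

\[
z_t+\omega_t=\sqrt{n\varepsilon_t},\qquad z_t-\omega_t=\varepsilon_T\sqrt{n/\varepsilon_t}.
\]

They are nonnegative because \(\varepsilon_t\ge\varepsilon_T\). With \(a_t:=\omega_{t-1}\), they satisfy (5.1) and (5.3), and hence (5.2), for \(t\le T'\). Set

\[
x:=\omega_0(f_1-w_1)+\sum_{t=2}^T\omega_{t-1}(f_t+w_t)+z_Th_T\ \ge\ 0,
\]

omitting the last term if \(T=k\).

We have \(h_{T'}^Tx=z_{T'}\). This is clear if \(T<k\), and if \(T=k\) it follows from \(h_{k-1}=f_k\) and \(\omega_{k-1}=z_{k-1}\). Backward induction with (5.2) then gives \(h_t^Tx=z_t\) for all \(t\le T'\). If \(T<k\), we also have \(\omega_T=0=w_{T+1}^Tx\). Thus the numbers defined above are those associated with \(x\), and the equations given by \(u_t-w_{t+1}\) hold for \(0\le t\le T'\).

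Every other row of \(A\) is orthogonal to both \(x\) and \(e\). So \(x\) is feasible, and \(\gamma(x)=(z_0-\omega_0)/\sqrt n=\varepsilon_T\). ∎

Problem \((P_k)\) has rank \(n/2\), so our bound is also of the order of the square root of the rank per digit. If leverage scores are not used, far fewer constraints suffice.

**Corollary 5.3.** Let \(1\le m\le k\), and keep only the rows \(u_{t-1}-w_t\), \(t\le m\), of \(A\). Take \(b=Ae\), \(c=e\) and \(V^0=\operatorname{span}\{e\}\). If leverage scores are not used and \(T<m\), then every feasible \(x\) and dual slack \(s\) in \(V^T\) satisfy \(x^Ts\ge n\varepsilon_T\).

**Proof:** A vector of \(W_j\) is orthogonal to the rows with \(t>j+1\), and the other rows lie in \(W_{j+1}\). Since the rows are mutually orthogonal, \(PW_j\subseteq W_{j+1}\), and lemma 4.1 gives \(V^T\subseteq W_T\).

The proof of lemma 5.1 uses only the first \(T+1\) rows, so \(\gamma(x)\ge\varepsilon_T\). The vector \(s\in W_T\) is also a dual slack of \((P_k)\), so \(\gamma(s)\ge\varepsilon_T\) as in the proof of theorem 3.1. Identity (3.4) holds for any \(A\) when \(b=Ae\) and \(c=e\), and it gives the result. ∎

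Thus about \(\sqrt n\) constraints already force order \(\sqrt n\) rounds to halve the gap. Within our class, no reweighting based on projected vectors alone can achieve a bound like that of [11].

## 6. A SHORTEST PATH PROBLEM

Problem \((P_k)\) has dense, irrational data. If leverage scores are not used, the factor \(\sqrt n\) already appears in a sparse network with unit costs.

Let \(k\ge2\), and take nodes \(L_t,R_t\) for \(0\le t\le k\). For \(1\le t\le k\), block \(t\) consists of the four arcs

\[
L_{t-1}\to L_t,\qquad R_{t-1}\to L_t,\qquad R_t\to L_{t-1},\qquad R_t\to R_{t-1},
\]

together with two *crossings*. These are directed paths from \(L_t\) to \(R_t\), each through its own new nodes. A crossing has \(4k+2\) arcs if \(t<k\), and two arcs if \(t=k\). There are \(n=8k^2\) arcs in all, and one unit of flow on every arc of a block is a circulation.

Let \(A\) be the node-arc incidence matrix, with \(+1\) at the head and \(-1\) at the tail of each arc. Let \(c=e\), and let \(Ax=b\) ask for a unit flow from \(L_0\) to \(R_0\). Every directed path from \(L_0\) to \(R_0\) uses a crossing. One that uses a crossing with \(t<k\) has at least \(4k+4\) arcs, while the shortest path uses the last block and has \(2k+2\) arcs. We take \(V^0=W_1\), which contains \(e\) and a feasible flow.

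**Theorem 6.1.** Suppose that leverage scores are not used and \(T\le k-2=\sqrt{n/8}-2\). Then every feasible flow in \(V^T\) costs at least twice the optimal value \(2k+2\), and every feasible solution of (D) with \(s\in V^T\) has value at most \(2T+2\).

**Proof:** We first show that \(PW_j\subseteq W_{j+1}\) for \(1\le j<k\). Since \(Pe=e\), it suffices to consider a vector \(v\) that vanishes after block \(j\). Write \(v-Pv=A^T\pi\), so that \(AA^T\pi=Av\).

At each node not met by the first \(j\) blocks, \(Av\) is zero, so \(\pi\) is the average of its values at the neighboring nodes. As the network is connected, these conditions determine \(\pi\) on such nodes from \(\pi(L_j)\) and \(\pi(R_j)\). Each of \(L_{j+1},R_{j+1}\) is joined exactly once to each of \(L_j,R_j\), so the solution is the constant \((\pi(L_j)+\pi(R_j))/2\). Hence \(A^T\pi\) vanishes after block \(j+1\), as required.

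By lemma 4.1, \(V^T\subseteq W_j\) with \(j:=T+1<k\).

Let \(x\in W_j\) be feasible. Its part after block \(j\) is a nonnegative circulation. Deleting that part leaves a unit flow in the first \(j\) blocks, which costs at least \(4k+4\).

Now let \(s=e-A^Ty\ge0\) lie in \(W_j\). Then \(A^Ty\) is constant on block \(j+1\). Its sum over that block is zero, because the block is a circulation, so the constant is zero. Thus \(y(L_j)=y(L_{j+1})=y(R_j)\). Since \(y\) increases by at most one along an arc, the paths \(L_0\to\dots\to L_j\) and \(R_j\to\dots\to R_0\) give

\[
b^Ty=y(R_0)-y(L_0)\le2j=2T+2 .
\]

This completes the proof. ∎

We close with the restriction on ties, which our proofs use in an essential way. In \((P_k)\), if \(i\) lies in the last block, then (4.2) gives \(w_t^TPe_i=\frac12(u_{t-1})_i\ne0\) for every \(t<k\). Projecting this one unit vector therefore breaks ties in all the earlier blocks at once. A random vector or a rounding error can also break them, and we make no claim about perturbed problems or other starting points.

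Our results show that a method with a better worst-case order must use some operation beyond (2.1) and (2.2). They leave open whether such a method can be built from \(o(\sqrt n)\) projections per digit when random vectors are allowed.
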